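# Rate of Convergence of the Method of Shortest Residuals on Quadratics: Boole's Transformation and a Half-Normal Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Fletcher-Reeves version of the method of shortest residuals, as formulated by Dai and Yuan, on strictly convex quadratics when the stepsize is $\omega$ times the exact one. For $1<\omega<2$, the unrestarted method has $\|g_k\|^2$ of exact order $k^{-(2-\omega)/(2\omega-2)}$ in any dimension, unless the first gradient is an eigenvector. For $0<\omega<1$, the method converges linearly if the restart safeguard is used, and can be arbitrarily slow without it. Our main result describes the typical unrestarted run when $0<\omega<1$ and the Hessian has two distinct eigenvalues. The iteration then reduces to a two-dimensional extension of Boole's transformation, which we prove to be ergodic. If the starting point and the first stepsize have a joint density, convergence is almost surely not linear, and $k^{-1/2}\log(1/\|g_k\|)$ tends in distribution to a half-normal law with an explicit scale.

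**Mathematics Subject Classification:** 65K05, 90C20, 37A40.

## 1. Introduction

A basic test for any conjugate gradient method is the problem

$$\min_{x\in\Re^n} f(x)=\tfrac12x^TAx, \tag{1.1}$$

where $A$ is symmetric positive definite, with extreme eigenvalues $\mu_1\le\mu_2$ and $\kappa=\mu_2/\mu_1$. Write $g_k=Ax_k$. The Fletcher-Reeves version of the method of shortest residuals (FRSR) takes $d_1=-g_1$, $x_{k+1}=x_k+\alpha_kd_k$ and

$$d_{k+1}=-(1-\lambda_{k+1})g_{k+1}+\lambda_{k+1}d_k,\qquad \lambda_{k+1}=\frac{\|g_{k+1}\|^2+g_{k+1}^Td_k}{\|g_{k+1}+d_k\|^2}. \tag{1.2}$$

Thus $d_{k+1}$ is the shortest vector on the line through $-g_{k+1}$ and $d_k$.

The method is due to Hestenes [7] and is related to the conjugate subgradient methods of Wolfe [19] and Lemaréchal [9]. Pytlak [15] minimizes over the segment $0\le\lambda_{k+1}\le1$. Dai and Yuan [5] drop this restriction and use (1.2) with inexact line searches. To prevent overflow, they reset $d_{k+1}=-g_{k+1}$ when

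$$|g_{k+1}^Td_k|\ge b_1\|g_{k+1}\|\|d_k\|. \tag{1.3}$$

Their convergence theorems take $b_1=1$, and their experiments take $b_1=0.9$. Further convergence results are in [4, 16].

With exact line searches the method solves (1.1) in finitely many steps, and neither the restriction nor the safeguard is ever active. We ask what happens to the rate, and whether these two devices matter, when the line search has a fixed relative error:

$$\alpha_k=\omega\alpha_k^*,\qquad \alpha_k^*=-\frac{g_k^Td_k}{d_k^TAd_k},\qquad 0<\omega<2,\quad \omega\ne1. \tag{1.4}$$

These steps satisfy the strong Wolfe conditions with parameters $\delta\le1-\omega/2$ and $\sigma\ge|1-\omega|$, so convergence for $b_1=1$ follows from [5, Corollary 3.7]. The rate turns out to be of three kinds.

* If $\omega>1$, $b_1=1$ and $g_1$ is not an eigenvector, then $\|g_k\|^2$ has exact order $k^{-(2-\omega)/(2\omega-2)}$. The exponent does not depend on $A$ or $n$.
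* If $\omega<1$ and either $b_1<1$ or $\lambda_k$ is restricted to $[0,1]$, convergence is linear.
* If $\omega<1$ and $b_1=1$, the rate is random. Suppose that $A$ has exactly two distinct eigenvalues, that $(x_1,\alpha_1)$ has a density, and that (1.4) holds for $k\ge2$. Then

$$\frac{\log(1/\|g_k\|)}{\sqrt k}\Longrightarrow\Lambda|Z|,\qquad \Lambda^2=\frac{\pi^3\omega}{(1-\omega)I_+I_-}, \tag{1.5}$$

where $Z$ is standard normal, $\Longrightarrow$ denotes convergence in distribution, and

$$I_\pm=\int_0^\pi(\mu_1\cos^2\phi+\mu_2\sin^2\phi)^{\pm1/2}\,d\phi.$$

The product $I_+I_-$ depends only on $\kappa$ and grows like $2\log\kappa$. By (1.5), an undershoot of any fixed size replaces termination in two steps by a running time of order $\log^2(1/\varepsilon)$ for accuracy $\varepsilon$, with a heavy-tailed random factor. The safeguard (1.3) therefore changes the rate even in exact arithmetic.

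Powell [13] explained why Fletcher-Reeves directions can stay poor for many iterations, and Dai and Yuan [5] extended that explanation to FRSR. Rates under exact line searches are studied in [12] for an incorrect first direction and in [6] for nonquadratic functions. For steepest descent, rule (1.4) retains linear convergence [17]. We know of no earlier determination of the rate of (1.2) under an inexact line search.

The use of renormalization and ergodic theory to study search algorithms follows Pronzato, Wynn and Zhigljavsky [14]. The map that arises here contains Boole's transformation $\tau\mapsto\tau-1/\tau$, whose ergodicity was proved by Adler and Weiss [2]. Other planar generalizations are considered in [3]. When $\kappa>1$, the angle feeds back into the Boole variable, and the one-dimensional theorem does not apply. Most of our work goes into proving ergodicity for every $\kappa$ and every $\omega\in(0,1)$.

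Section 2 states the algorithm and a basic identity. Section 3 proves the first two rates. Sections 4 and 5 analyze the planar map, and Section 6 derives (1.5). Section 7 constructs arbitrarily slow runs.

## 2. Algorithm

**Algorithm 2.1** *Choose $x_1\neq0$, $\alpha_1>0$, $\omega\in(0,2)\setminus\{1\}$ and $b_1\in(0,1]$.*

**Step 1.** *Set $d_1=-g_1$ and $k=1$.*

**Step 2.** *Set $x_{k+1}=x_k+\alpha_kd_k$, and stop if $g_{k+1}=0$.*

**Step 3.** *If (1.3) holds, restart with $d_{k+1}=-g_{k+1}$. Otherwise use (1.2).*

**Step 4.** *Increase $k$ by one, compute $\alpha_k$ from (1.4), and return to Step 2.*

We call the start *standard* if $\alpha_1$ also satisfies (1.4). In all cases $d_k\ne0$ and $g_k^Td_k=-\|d_k\|^2$, so we may write

$$d_k=\|d_k\|u_k,\qquad -g_k=\|d_k\|(u_k+w_k),\qquad w_k\perp u_k. \tag{2.1}$$

Define $c=\omega(1-\omega)$ and

$$h_k=u_k^TAu_k,\qquad q_k=\frac{Au_k}{h_k}-u_k,\qquad v_k=w_k-\omega q_k,\qquad J_k=h_kw_k^Tv_k. \tag{2.2}$$

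Both $q_k$ and $v_k$ are orthogonal to $u_k$. Kantorovich's inequality gives $1+\|q_k\|^2\le(\kappa+1)^2/(4\kappa)$. The quantity $J_k$ is an analogue of Joachimsthal's integral for geodesics on an ellipsoid.

**Lemma 2.2** *Suppose that $\alpha_k=\omega\alpha_k^*$, and put $p=\|v_k\|$. Then*

$$-g_{k+1}=\|d_k\|\big((1-\omega)u_k+v_k\big). \tag{2.3}$$

*If there is no restart, then $p>0$. With $e=v_k/p$, $D=\sqrt{p^2+\omega^2}$ and $\bar e=(pe-\omega u_k)/D$, we then have*

$$\lambda_{k+1}=\frac{p^2-c}{D^2},\qquad \|d_{k+1}\|=\frac pD\|d_k\|, \tag{2.4}$$

$$u_{k+1}=\frac{pu_k+\omega e}{D},\qquad w_{k+1}=\Big(p-\frac cp\Big)\bar e, \tag{2.5}$$

$$J_{k+1}=\Big(1-\frac c{p^2}\Big)(J_k-ch_{k+1}). \tag{2.6}$$

**Proof** Since $\alpha_k^*=1/h_k$, we have $g_{k+1}=g_k+\omega\|d_k\|(u_k+q_k)$. This is (2.3), and it shows that $p=0$ forces a restart. It also gives $g_{k+1}+d_k=-\|d_k\|D\bar e$. Substitution in (1.2) yields the stated $\lambda_{k+1}$ and

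$$d_{k+1}=\frac{\|d_k\|}{D^2}(p^2u_k+\omega v_k),\qquad -g_{k+1}-d_{k+1}=\lambda_{k+1}\|d_k\|D\bar e.$$

These prove (2.4) and (2.5). Next, $pu_{k+1}-\omega\bar e=Du_k$, so

$$ph_{k+1}-\omega\bar e^TAu_{k+1}=Du_k^TAu_{k+1}=h_k(p+\omega e^Tq_k)=h_ke^Tw_k=J_k/p.$$

Therefore

$$h_{k+1}\bar e^Tv_{k+1}=h_{k+1}\Big(p-\frac cp\Big)-\omega\bar e^TAu_{k+1}=\frac{J_k-ch_{k+1}}p. \tag{2.7}$$

Multiplying by $p-c/p$ gives (2.6). □

## 3. Rates in any dimension

The notation $a_k\asymp a_k'$ means that $a_k/a'_k$ lies between two positive constants for all large $k$.

**Theorem 3.1** *Consider Algorithm 2.1 with $1<\omega<2$, $b_1=1$ and the standard start. If $g_1$ is not an eigenvector of $A$, there is no restart, and*

$$\|g_k\|^2\asymp k^{-(2-\omega)/(2\omega-2)}. \tag{3.1}$$

**Proof** Here $c<0$, $J_1=0$ and $v_1=-\omega q_1\ne0$. By induction, (2.6) gives $J_{k+1}\ge J_k+|c|\mu_1>0$ and hence $v_{k+1}\ne0$. So there is no restart.

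Since $J_k=h_k\|v_k\|^2+O(\|v_k\|)$, we have $\|v_k\|^2\asymp J_k$. The increments in (2.6) are then bounded, so $J_k\asymp k$. By (2.5), $h_{k+1}-h_k=O(k^{-1/2})$. It follows from (2.6) and (2.4) that

$$\log\frac{J_{k+1}}{J_k}=\frac{2|c|}{\|v_k\|^2}+O(k^{-3/2}),\qquad \log\frac{\|d_{k+1}\|^2}{\|d_k\|^2}=-\frac{\omega^2}{\|v_k\|^2}+O(k^{-2}).$$

The errors are summable and $\omega^2/(2|c|)=\omega/(2\omega-2)$. Hence $\|d_k\|^2J_k^{\omega/(2\omega-2)}$ has a positive finite limit. Finally, $\|g_k\|^2=\|d_k\|^2(1+\|w_k\|^2)\asymp k\|d_k\|^2$. □

Now let $\omega<1$. By (2.3), test (1.3) is equivalent to

$$\|v_k\|^2\le(1-\omega)^2(b_1^{-2}-1). \tag{3.2}$$

By (2.4), $\lambda_{k+1}<1$ always, and $\lambda_{k+1}\le0$ exactly when $\|v_k\|^2\le c$. For steps satisfying (1.4), restricting $\lambda_{k+1}$ to $[0,1]$ is therefore the same as choosing $b_1=\sqrt{1-\omega}$.

**Theorem 3.2** *Consider Algorithm 2.1 with $0<\omega<1$ and $b_1<1$. Then $f(x_k)\to0$ Q-linearly. If $b_1=\sqrt{1-\omega}$ and the start is standard, then*

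$$\|g_k\|\le\frac{\kappa+1}{2\sqrt\kappa}\,\max\Big\{\sqrt{1-\omega},\ \frac{\kappa-1}{\kappa+1}\Big\}^{k-1}\|g_1\|. \tag{3.3}$$

**Proof** Let $k\ge2$. A restart gives $J_{k+1}=0$. If there is no restart and $\|v_k\|^2\ge c$, then (2.6) gives $J_{k+1}\le\max\{J_k,0\}$. In the remaining case, (3.2) shows that $\|v_k\|$ lies between two positive constants, so $|J_k|$ and $|J_{k+1}|$ are bounded by a constant.

Thus $J_k$ is bounded above, and so $w_k$ is bounded. The first claim follows from $\|g_k\|^2\ge2\mu_1f(x_k)$ and

$$f(x_k)-f(x_{k+1})=\frac{\omega(2-\omega)\|g_k\|^2}{2h_k(1+\|w_k\|^2)}.$$

Under the additional assumptions, $J_1=0$ and the remaining case cannot occur. So $J_k\le0$ for all $k$, which implies $\|w_k\|^2+\|v_k\|^2\le\omega^2\|q_k\|^2$. Without a restart, (2.4) gives

$$\frac{\|d_{k+1}\|^2}{\|d_k\|^2}\le\frac{\|q_k\|^2}{1+\|q_k\|^2}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

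At a restart, (2.3) bounds the same ratio by $(1-\omega)^2+c=1-\omega$. Since $\|g_k\|^2\le(1+\|q_k\|^2)\|d_k\|^2$, we obtain (3.3). □

## 4. The planar iteration

In Sections 4 and 5 we take $A=\mathrm{diag}(\mu_1,\mu_2)$, $0<\omega<1$ and $b_1=1$. The letter $C$ denotes positive constants that may change from line to line. Put

$$h(\phi)=\mu_1\cos^2\phi+\mu_2\sin^2\phi,\qquad q(\phi)=\frac{h'(\phi)}{2h(\phi)}.$$

Write $u_k=(\cos\phi_k,\sin\phi_k)^T$ and $v_k=\tau_k(-\sin\phi_k,\cos\phi_k)^T$. By (2.5), the pair $(\phi_k,\tau_k)$ moves on the cylinder $X=(\Re/\pi\mathbb Z)\times\Re$ under the map $T(\phi,\tau)=(\bar\phi,\bar\tau)$, where

$$\bar\phi=\phi+\operatorname{arccot}\frac\tau\omega,\qquad \bar\tau=\tau-\frac c\tau-\omega q(\bar\phi). \tag{4.1}$$

The map is undefined on $\Sigma=\{\tau=0\}$, where the algorithm restarts. With $J=h\tau(\tau+\omega q)$, and bars denoting values at the image point, (2.7) and (2.6) become

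$$J=\bar h(\tau\bar\tau+c),\qquad \bar J=(1-c/\tau^2)(J-c\bar h). \tag{4.2}$$

Let $m$ be the measure $d\phi\,d\tau$, and let $X^\pm=\{\pm\tau>0\}$. The *signs* of a point $y$ are those of $\tau(y),\tau(Ty),\tau(T^2y),\dots$.

**Lemma 4.1** *(i) $T$ maps each of $X^\pm$ diffeomorphically onto $X$ with Jacobian $1+c/\tau^2$, and $T$ preserves $m$.*

*(ii) There is $c_1>0$ such that $|\tau(y)|\ge c_1\sqrt N$ whenever the first $N+1$ signs of $y$ are equal.*

**Proof** The map $T$ is composed of two shears and the map $\tau\mapsto t=\tau-c/\tau$. The two solutions $\tau$ of this equation have opposite signs and sum to $t$. Their derivatives with respect to $t$ therefore sum to one, which proves (i).

In (ii), let $N\ge1$. The first identity in (4.2) gives $J>c\bar h$ at $y,\dots,T^{N-1}y$. The second shows that $J$ decreases by at least $c\mu_1$ at each of these points. Hence $J(y)\ge Nc\mu_1$, while $J\le C(\tau^2+|\tau|)$. □

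Let $\Psi_\pm:X\to X^\pm$ be the inverse branches of $T$, and define

$$Y=\{y:\tau(y)\tau(Ty)<0\},\qquad Y^\pm=Y\cap X^\pm.$$

The set $Y$ is open and bounded. By Lemma 4.1, almost every orbit enters it, so $T$ is conservative by Maharam's recurrence theorem [1]. The points that first enter $Y$ at time $N\geq0$ form the set

$$Y_N=\Psi_+^NY^+\cup\Psi_-^NY^-.$$

Large $|\tau|$ corresponds to a search direction almost orthogonal to the gradient. We describe this region by averaging and by the classical construction of Fatou coordinates. Let $\mathbb T=\Re/\mathbb Z$.

**Lemma 4.2** *Near the circle $1/\tau=0$ there are analytic coordinates $(\theta,r)$, with $\theta\in\mathbb T$ and $r\tau$ between positive constants. For each sign there is also a $C^1$ diffeomorphism $(\Theta,\Xi)$ from a neighbourhood $U^\pm$ of the end $\tau=\pm\infty$ onto a half-cylinder $\mathbb T\times(\Xi_*,\infty)$, with the following properties.*

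*(i) $\Psi_\pm$ acts as $(\Theta,\Xi)\mapsto(\Theta,\Xi+1)$.*

*(ii) For some constants $a,b>0$ and $e_0,e_1,e_2$, the differences $\Theta-\Theta_0$ and $\Xi-\Xi_0$ tend uniformly to zero as $r\to0$, where*

$$\Theta_0=\theta+\frac a{br}+e_0\log|r|,\qquad \Xi_0=\frac1{2br^2}+\frac{e_1}r+e_2\log|r|. \tag{4.3}$$

*(iii) The derivatives of the map $(\phi,\tau)\mapsto(\Theta,\Xi)$ and of its inverse are bounded by a power of $\Xi$. Moreover, $d\theta\,dr\le C\,\Xi^{-3/2}d\Theta\,d\Xi$ and*

$$dm=(1+o(1))\sqrt{\frac{cI_+I_-}{2\Xi}}\;d\Theta\,d\Xi\qquad\text{as }\Xi\to\infty. \tag{4.4}$$

**Proof** In this proof, $O(r^j)$ means $r^j$ times an analytic function of $(\theta,r)$. Start with

$$\theta=\frac1{I_-}\int_0^\phi h^{-1/2},\qquad r=\frac1{\tau\sqrt{h(1+\omega q/\tau)}},$$

so that $r^2=1/J$. By (4.1) and (4.2), $T$ is analytic across $r=0$ and

$$\bar\theta=\theta+ar+O(r^2),\qquad \bar r=r+chr^3+O(r^4),\qquad a=\omega/I_-.$$

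For $j\ge3$, replacing $r$ by $r+r^{j-1}u(\theta)$ adds $au'(\theta)$ to the coefficient of $r^j$ in $\bar r$ and leaves the lower coefficients unchanged. So that coefficient can be replaced by its mean. We do this for $j=3,4,5$. A substitution $\theta\mapsto\theta+ru(\theta)$ similarly averages the coefficient of $r^2$ in $\bar\theta$. In the new coordinates,

$$\bar\theta=\theta+ar+a_2r^2+O(r^3),\qquad \bar r=r+br^3+a_4r^4+a_5r^5+O(r^6),$$

with constant coefficients and $b=c\int_0^1h\,d\theta=cI_+/I_-$.

Under $T$, the increments of $1/(2br^2)$, $1/r$ and $\log|r|$ have leading terms $-1$, $-br$ and $br^2$. We can therefore choose $e_1,e_2,e_0$ so that the increments of $\Theta_0$ and $\Xi_0$ are $O(r^3)$ and $-1+O(r^3)$.

The coordinate vector fields of $(\Theta_0,\Xi_0)$ have bounded components in $(\theta,r)$. Hence, in the coordinates $(\Theta_0,\Xi_0)$, the map $\Psi_\pm$ is translation by $(0,1)$ plus an error of $C^1$ size at most $C\Xi_0^{-3/2}$. These bounds are summable along orbits of $\Psi_\pm$. Consequently

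$$(\Theta,\Xi)=\lim_{N\to\infty}\big(\Psi_\pm^N-(0,N)\big)$$

exists in $C^1$, and differs from the identity by at most $C\Xi_0^{-1/2}$ in $C^1$. It is thus a diffeomorphism near the end, and it satisfies (i) and (ii).

Part (iii) follows from (4.3), this $C^1$ estimate, and $dm=I_-r^{-2}(1+O(r))\,d\theta\,dr$. □

By Lemma 4.1(ii), we can fix $N_1$ such that $\Psi_\pm^{N_1}X\subset U^\pm$.

**Corollary 4.3** *We have $m(Y_N)\sim\sqrt{2cI_+I_-/N}$. Also, $\sqrt N\,\mathrm{Jac}\,\Psi_\pm^N$ converges uniformly on $Y^\pm$ to a function lying between positive constants.*

**Proof** The set $\Psi_\pm^{N_1}Y^\pm$ is relatively compact in $U^\pm$. Its translates by $(0,j)$, $j\ge0$, tile a neighbourhood of the end up to a null set. Its area in the coordinates $(\Theta,\Xi)$ is therefore one. Both claims now follow from Lemma 4.2(i) and (4.4). □

Let $R(y)$ be the first return time to $Y$. The return map $F=T^R$ preserves $m|_Y$, and its inverse branches are $\Psi_\pm\Psi_\mp^{j}:Y^\mp\to Y^\pm$, $j\ge0$. Since $Y$ is bounded, there is $\eta>0$ with $\mathrm{Jac}\,F\ge e^\eta$.

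Write $R_N=\sum_{j<N}R(F^jy)$, and let $\mathcal C_N(y)$ be the set of points whose first $R_N$ signs agree with those of $y$. For $N\ge2$, the map $T^{R_{N-2}}$ sends this set injectively into $Y$ with Jacobian at least $e^{\eta(N-2)}$. Hence

$$m(\mathcal C_N(y))\le Ce^{-\eta N}. \tag{4.5}$$

**Lemma 4.4** *There is a function $\ell\ge1$ on $Y$, with $\log\ell$ integrable, such that the following holds for almost every $y$. The map $T^{R(y)}$ extends holomorphically to the complex ball $\|z-y\|\le1/\ell(y)$ and satisfies $\|T^{R(y)}z-Fy\|\le1$ there. Real points of this ball have the same first $R(y)$ signs as $y$.*

**Proof** Write $R=R(y)$. For $1\le j<R$, Lemma 4.1(ii) gives $|\tau(T^jy)|\ge c_1$. Each inverse branch increases $|\tau|$ by at most a constant, so $|\tau(Ty)|\le CR$. By (4.1), $|\tau(y)|\ge1/(CR)$.

Thus we can take $M$ to be a fixed power of $2R$ such that, on the complex balls of radius $1/M$ about $y,\dots,T^{R-1}y$, the map $T$ is holomorphic, its first two derivatives are bounded by $M$, and $\tau\neq0$. All but boundedly many steps of this orbit segment take place in $U^\pm$. By Lemma 4.2, we may therefore also assume that

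$$\|DT^{j-i}(T^iy)\|\le M,\qquad 0\le i\le j\le R.$$

For $z_j=T^jz-T^jy$, Taylor's formula gives

$$\|z_j\|\le M\|z_0\|+M^2\sum_{i<j}\|z_i\|^2.$$

By induction, $\|z_j\|\le2M\|z_0\|\le 1/M$ for $j\le R$ whenever $\|z_0\|\le1/(4RM^3)$. Take $\ell=4RM^3$.

Finally, $R>N\ge1$ implies $|\tau(Ty)|\ge c_1\sqrt N$ and hence $|\tau(y)|\le C/\sqrt N$. So $m\{y\in Y:R>N\}\le C/\sqrt N$, and $\log\ell$ is integrable. □

## 5. Ergodicity

We shall show that an invariant set of positive measure contains a family of curves crossing $\Sigma$, and that such a family forces the set to have full measure. The construction of the curves adapts the method of Pesin and Sinai [11]. The volume count in Lemma 5.4 is of the kind used for entropy formulas in [8]. No hyperbolicity is assumed.

Let $\hat m$ be the invariant measure on two-sided $F$-orbits $(y_j)_{j\in\mathbb Z}$ whose marginals are $m|_Y$. By Lemma 4.4 and $\mathrm{Jac}\,F\ge1$, both $\log^+\|DF\|$ and $\log^+\|(DF)^{-1}\|$ are integrable. Oseledets' theorem [10] then provides, for almost every orbit, exponents $\chi_1\ge\chi_2$ and matrices $P_j$ with

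$$P_{j+1}^{-1}DF(y_j)P_j=\mathrm{diag}(e^{\chi_1},e^{\chi_2}),\qquad \log\|P_j^{\pm1}\|=o(|j|).$$

The exponents are invariant functions of $y_0$, and $\chi_1+\chi_2\ge\eta$. If $\chi_1>\chi_2$, the line $\mathcal S(y_0)$ spanned by the second column of $P_0$ depends only on $y_0$.

Use charts $y_j+P_j\zeta$, with the maximum norm $|\zeta|$. In these charts, $T^{R(y_j)}$ becomes

$$F_j(\zeta)=\mathrm{diag}(e^{\chi_1},e^{\chi_2})\zeta+\mathcal R_j(\zeta). \tag{5.1}$$

Birkhoff's theorem gives $\log\ell(y_j)=o(|j|)$. By Cauchy's estimates, there are numbers $K_j\ge1$ with $\log K_j=o(|j|)$ such that Lemma 4.4 applies on the complex set $|\zeta|\le1/K_j$, and on that set

$$\mathcal R_j(0)=0,\qquad \|D\mathcal R_j(\zeta)\|\le K_j|\zeta|. \tag{5.2}$$

**Lemma 5.1** *Let $z_N,z_N'$ be random points of $Y$, defined on finite measure spaces, whose laws are at most $Cm$. Suppose that $\|z_N-z'_N\|\to0$ uniformly. If $\psi$ is a measurable map from $Y$ to a compact metric space, then the distance between $\psi(z_N)$ and $\psi(z'_N)$ tends to zero in measure.*

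**Proof** By Lusin's theorem, $\psi$ is uniformly continuous on a compact subset of $Y$ whose complement in $Y$ has arbitrarily small measure. □

Let $E$ be a $T$-invariant set. A *family in $E$* is a nonzero finite measure $Q$ on $C^1$ arcs $\gamma$, with a common compact parameter interval, such that

$$\nu:=\int\gamma_*(ds)\,dQ(\gamma)\le C\,m|_E. \tag{5.3}$$

We call the family *crossing* if almost every arc has an interior point whose orbit reaches $\Sigma$.

**Lemma 5.2** *If there is a crossing family in $E$, then $m(X\setminus E)=0$.*

**Proof** Restrict to arcs with a common hitting time $j$ and a common rational subinterval, containing the hitting parameter in its interior, on which $T^j\gamma$ is defined. There are countably many choices, and $T^j$ preserves $m|_E$. After applying $T^j$, we may therefore assume that the arcs themselves meet $\Sigma$ at interior points.

By (5.3), $\nu\{|\tau|<\rho\}\le C\rho$. If an arc has a nontransversal zero of $\tau$, the length of $\{s:|\tau(\gamma(s))|<\rho\}$ divided by $\rho$ tends to infinity. Fatou's lemma shows that almost every arc crosses $\Sigma$ transversally.

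Since

$$1/\bar\tau=\frac{\tau}{\tau^2-c-\omega\tau q(\bar\phi)},$$

$T$ extends to a diffeomorphism from a neighbourhood of $\Sigma$ to a neighbourhood of $\{r=0\}$. Restrict $\nu$ to a thin strip below $\Sigma$, and let $\nu'$ be its image under $T$. Then $\nu'$ is carried by $U^+$ and satisfies $\nu'\le C1_E\,d\theta\,dr$. Each transversal arc contributes a curve $(\theta_\gamma(r),r)$, for small $r>0$, carrying at least a positive multiple of $dr$. The function $\theta_\gamma$ is continuous at $0$.

Let $\Pi=(\Theta,\Xi\bmod1):U^+\to\mathbb T^2$. For every continuous $\psi$ on $\mathbb T^2$,

$$\frac1\rho\int_0^\rho\psi\big(\Pi(\theta_\gamma(r),r)\big)\,dr\to\int_{\mathbb T^2}\psi\qquad\text{as }\rho\to0. \tag{5.4}$$

It suffices to check this for a nontrivial character. By (4.3), its phase is, up to a constant and $o(1)$, a function whose derivative is monotone near zero and at least $r^{-2}/C$ in modulus. Integration by parts shows that the integral with this phase is $O(\rho^2)$, which proves (5.4).

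By (5.4) and Fatou's lemma, there is $c_2>0$ such that every continuous $\psi\ge0$ satisfies

$$\liminf_{\rho\to0}\frac1\rho\int_{r<\rho}\psi\circ\Pi\,d\nu'\ge c_2\int_{\mathbb T^2}\psi. \tag{5.5}$$

On the other hand, invariance gives $E\cap U^+=\Pi^{-1}(E_0)$, up to a null set, for some $E_0\subset\mathbb T^2$. By Lemma 4.2(iii),

$$\int_{r<\rho}\psi\circ\Pi\,d\nu'\le C\sum_{j\ge\rho^{-2}/C}j^{-3/2}\int_{E_0}\psi\le C\rho\int_{E_0}\psi.$$

Comparison with (5.5) shows that $E_0$ has full measure. Thus $E$ contains almost all of $U^+$. Since $\Psi_+^{N_1}X\subset U^+$, it contains almost all of $X$. □

**Lemma 5.3** *If $m(E)>0$ and $\chi_2>0$ on $E\cap Y$, there is a crossing family in $E$.*

**Proof** Take a typical orbit in $E\cap Y$. By (5.1) and (5.2), there is $\rho>0$ such that, for all $j\ge1$, the map $F_{-j}$ has an inverse on $|\zeta|\le\rho e^{-\chi_2(j-1)/2}$ that contracts by $e^{-\chi_2/2}$.

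Let $\Phi_N$ be the inverse branch of $F^N$ taking $y_0$ to $y_{-N}$. It follows that $\Phi_N$ shrinks a ball about $y_0$ exponentially. The ratio of any two values of its Jacobian on this ball is bounded independently of $N$, because $\sum_jK_{-j}e^{-\chi_2j/2}<\infty$.

Choose a ball $B\subset Y$ and a set $G$ of orbits, with $\hat m(G)>0$ and $y_0\in B\cap E$, for which these bounds hold uniformly on $B$. Independently of the orbit in $G$, take $z$ uniformly distributed in $B$.

Distinct branches $\Phi$ have disjoint images, and the orbits in $G$ with $\Phi_N=\Phi$ have measure at most $m(\Phi B)$. The Jacobian bound therefore shows that the law of $\Phi_Nz$ is at most $Cm$. Apply Lemma 5.1 to $y_{-N}$, $\Phi_Nz$ and $\psi=1_E$. Since $1_E(\Phi_Nz)=1_E(z)$, almost all of $B$ lies in $E$.

Some orbit starting in $B$ reaches $\Sigma$. Otherwise, by connectedness, all points of $B$ would have the same signs, contrary to (4.5). Hence $E$ contains almost all of a neighbourhood of a point of $\Sigma$. The segments $\phi=\text{const}$ in that neighbourhood form a crossing family. □

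**Lemma 5.4** *If $m(E)>0$ and $\chi_2\le0$ on $E\cap Y$, there is a crossing family in $E$.*

**Proof** Here $\chi_1\ge\eta$. We first construct the arcs and then show that they cross.

*Step 1: pushing segments forward.* Let $\epsilon=\eta/4$. Choose $K$ and a set $G$ of orbits in $E\cap Y$, with $\hat m(G)>0$, on which

$$K_{-j},\ \|P_{-j}^{\pm1}\|\le Ke^{\epsilon j}\quad(j\ge0),\qquad \mathrm{dist}(y_0,\partial Y)\ge1/K.$$

Fix a unit vector $\mathbf v$ that lies outside $\mathcal S(y)$ for almost every $y\in E\cap Y$. All but countably many directions will do. Then $P_{-N}^{-1}\mathbf v$ is proportional to a vector $(1,\beta_N)$.

Let $G_N\subset G$ be the set on which $|\beta_N|\le e^{\epsilon N}$. The angle between $\mathbf v$ and $\mathcal S(y_{-N})$ has a law independent of $N$, and $\log\|P_{-N}^{\pm1}\|=o(N)$. Hence $\hat m(G\setminus G_N)\to0$.

For an orbit in $G_N$ and complex $s$, define

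$$\zeta_{-N}=se^{-\chi_1N}(1,\beta_N),\qquad \zeta_{j+1}=F_j(\zeta_j).$$

We claim that there is $\rho_0>0$, depending only on $K$ and $\eta$, such that

$$|\zeta_{-j}|\le2|s|e^{-(\chi_1-\epsilon)j},\qquad 0\le j\le N,\quad |s|\le\rho_0. \tag{5.6}$$

Indeed, the linear part of (5.1) contributes at most half of this bound. If (5.6) holds at earlier times, the nonlinear terms contribute at most

$$\sum_{i>j}e^{\chi_1(i-j-1)}Ke^{\epsilon i}\,4|s|^2e^{-2(\chi_1-\epsilon)i}\le C|s|^2e^{-\chi_1j}.$$

For small $\rho_0$, this proves (5.6) by induction and keeps the iterates in the domains of (5.2).

The arcs $\gamma_N(s)=y_0+P_0\zeta_0(s)$ are thus uniformly bounded and holomorphic for $|s|<\rho_0$. They satisfy $\gamma_N(0)=y_0$, and $\gamma_N'(0)\to P_0(1,0)^T$ uniformly. Choose $\rho_1<\rho_0$ and $L$ so that, on the real interval $[-\rho_1,\rho_1]$, each arc stays within $1/(2K)$ of $y_0$ and

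$$|s-s'|/L\le\|\gamma_N(s)-\gamma_N(s')\|\le L|s-s'|. \tag{5.7}$$

*Step 2: passing to a family in $E$.* The starting point of the construction is $z=y_{-N}+sl\mathbf v$, where $l\ne0$ depends on the orbit and on $N$, and tends to zero uniformly. The signs are preserved and $\gamma_N(s)\in Y$, so $z\in Y$ and $F^Nz=\gamma_N(s)$.

Put $l^*(z)=1/\|DF^N(z)\mathbf v\|$. By (5.7), $1/L\le|l|/l^*(z)\le L$. Let $\rho\le\rho_1$, and let $\psi\ge0$ vanish outside $Y$. Substituting $t=sl$ and using translation invariance of $m$, we get

$$\int_{G_N}\frac1{2\rho}\int_{-\rho}^{\rho}\psi(z)\,ds\,d\hat m\le\int_X\int_{\Re}\frac{L\psi(y+t\mathbf v)}{2\rho\, l^*(y+t\mathbf v)}1_{\{|t|\le L\rho\, l^*(y+t\mathbf v)\}}\,dt\,dm(y)=L^2\int_Y\psi\,dm.$$

So the laws of $z$ and of $\gamma_N(s)=F^Nz$ are at most $L^2m|_Y$. By Lemma 5.1, applied to $y_{-N}$ and $z$, both points lie in $E$ outside a set of measure $o(1)$.

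The arcs lie in a compact subset of $C^1[-\rho_1,\rho_1]$. Let $Q$ be a weak limit of their laws. It has mass $\hat m(G)$, and

$$\frac1{2\rho}\int\gamma_*\big(ds|_{[-\rho,\rho]}\big)\,dQ\le L^2m|_{E\cap Y}\qquad\text{for all }\rho\le\rho_1.$$

Under $Q$, the pair $(\gamma(0),\gamma'(0))$ has the law of $(y_0,P_0(1,0)^T)$ on $G$. The angle between $\gamma'(0)$ and $\mathcal S(\gamma(0))$ is therefore bounded below. Apply Lemma 5.1 to $\gamma(0)$, $\gamma(s)$ and $\psi=\mathcal S$, letting $\rho\to0$. We find that $\gamma'(s)\notin\mathcal S(\gamma(s))$ on a set of positive $Q\times ds$ measure.

Restrict $Q$ to the arcs that have a set $S$ of interior parameters, of positive length, at which $\gamma(s)$ is a typical point of $E\cap Y$ and $\gamma'(s)\notin\mathcal S(\gamma(s))$. This is a family in $E$.

*Step 3: these arcs cross.* Suppose that no interior point of such an arc has an orbit reaching $\Sigma$. Then all interior points have the same signs, the same times $R_j$, and the same sets $\mathcal C_N$. Now take $\epsilon=\eta/6$ and $\Delta=e^{-\epsilon N}$, and define

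$$B_N(y,\Delta)=\{z:\|T^{R_j}z-T^{R_j}y\|\le\Delta,\ 0\le j\le N\}.$$

Fix $s\in S$ and $y=\gamma(s)$. Since $\gamma'(s)\notin\mathcal S(y)$, we may use $\gamma'(s)$ as the first column of $P_0$ in the charts with $j\ge0$.

For large $N$, Lemma 4.4 gives $B_N(y,2\Delta)\subset\mathcal C_N$. Also, for $j\le N$, the map $\mathcal R_j$ has Lipschitz constant at most $N^{-2}$ on $|\zeta|\le\sqrt\Delta$. In this square, $F_j$ takes chords of slope at most one in modulus to chords of the same kind. It multiplies their horizontal lengths by factors between $e^{\chi_1}-N^{-2}$ and $e^{\chi_1}+N^{-2}$. We draw two conclusions for large $N$.

First, suppose that $\gamma(s')\in B_N(y,2\Delta)$. By (5.7), $s'$ is close to $s$. The initial chord thus has slope at most one and horizontal length at least $|s'-s|/2$, and its first $N$ images stay in $|\zeta|\le\sqrt\Delta$. Hence

$$|s'-s|\le e^{-\chi_1N}. \tag{5.8}$$

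Second, take a horizontal segment across the square $|\zeta|\le\Delta^2$, at height at most $\Delta^2/2$ in modulus. Since $e^{\chi_2}\le1$, each step increases the modulus of the height by at most $N^{-2}\Delta^2$. Each of the first $N$ images therefore contains a graph across the square.

It follows that a subinterval of length at least $2\Delta^2(e^{\chi_1}+N^{-2})^{-N}$ stays in the square for $N$ steps. Its points lie in $B_N(y,\Delta)$. Integration over the height gives

$$m(B_N(y,\Delta))\ge e^{-(\chi_1+5\epsilon)N}. \tag{5.9}$$

Shrink $S$, keeping its length $|S|$ positive, so that the threshold for $N$ is uniform. Choose a maximal set of parameters $s_i\in S$ with $\gamma(s_i)\notin B_N(\gamma(s_{i'}),2\Delta)$ for $i\ne i'$. The sets $B_N(\gamma(s_i),\Delta)$ are disjoint subsets of $\mathcal C_N$. By maximality, (5.8), (5.9) and (4.5),

$$|S|\le\sum_i2e^{-\chi_1(\gamma(s_i))N}\le2e^{5\epsilon N}m(\mathcal C_N)\le Ce^{-\eta N/6}.$$

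This is impossible for large $N$, so the family is crossing. □

**Theorem 5.5** *For all $0<\mu_1\le\mu_2$ and $0<\omega<1$, the map (4.1) is conservative and ergodic with respect to $m$.*

**Proof** Conservativity was shown in Section 4. Extend $\chi_2$ to a $T$-invariant function by evaluating it at the first entry into $Y$. An invariant set of positive measure has an invariant subset of positive measure on which either $\chi_2>0$ or $\chi_2\le0$. By Lemmas 5.2–5.4, that subset has full measure. □

## 6. The limit law

We use the following case of the Darling-Kac theorem of Thaler and Zweimüller [18].

**Theorem 6.1** *Let $T$ be a conservative ergodic map preserving a $\sigma$-finite measure $m$, with transfer operator $\hat T$. Let $0<m(Y)<\infty$, let $Y_j$ be the set of points first entering $Y$ at time $j\ge0$, and put $W_N=\sum_{j<N}m(Y_j)$. Suppose that $W_N$ is regularly varying of index $1/2$, and that $W_N^{-1}\sum_{j<N}\hat T^j1_{Y_j}$ converges uniformly on $Y$ to a function bounded below by a positive constant. Then, for every integrable $\psi\ge0$ and every initial probability absolutely continuous with respect to $m$,*

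$$\frac{\pi W_N}{4N}\sum_{j<N}\psi\circ T^j\Longrightarrow\sqrt{\frac\pi2}\,|Z|\int\psi\,dm.$$

We can now prove the main result.

**Theorem 6.2** *Let $A$ have exactly two distinct eigenvalues. Consider Algorithm 2.1 with $0<\omega<1$ and $b_1=1$, and suppose that $(x_1,\alpha_1)$ has a density on $\Re^n\times(0,\infty)$. Then, almost surely, there is no restart, $g_k\to0$, and*

$$\lim_{k\to\infty}\|g_k\|^{1/k}=1. \tag{6.1}$$

*Moreover, (1.5) holds.*

**Proof** The two spectral components of $x_1$ span an $A$-invariant plane containing all the iterates. We may thus take $n=2$. With $\omega_1=\alpha_1/\alpha_1^*$, the pair $(\phi_1,\omega_1)$ has a density, and $q(\phi_1)\ne0$ almost surely. Applying (2.5) with $\omega_1$ in place of $\omega$ gives

$$\phi_2=\phi_1+\operatorname{arccot}(-q(\phi_1)),\qquad \tau_2=-\omega_1q(\phi_1)+\frac{1-\omega_1}{q(\phi_1)}-\omega q(\phi_2).$$

The first formula takes a direction to its $A$-conjugate and is a diffeomorphism of the circle. The second has nonzero derivative in $\omega_1$. So $(\phi_2,\tau_2)$ has a density on $X$, and almost surely its orbit avoids $\Sigma$.

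By (2.4),

$$\log\frac{\|d_2\|}{\|d_k\|}=\sum_{j=2}^{k-1}\psi(\phi_j,\tau_j),\qquad \psi=\tfrac12\log\Big(1+\frac{\omega^2}{\tau^2}\Big),\qquad \int\psi\,dm=\pi^2\omega. \tag{6.2}$$

Since $m\{|\tau\circ T^j|<j^{-2}\}=2\pi j^{-2}$, the Borel-Cantelli lemma and (4.1) give $|\tau_k|=O(k^3)$ almost surely. Therefore

$$\log\|g_k\|-\log\|d_k\|=\tfrac12\log(1+\|w_k\|^2)=O(\log k). \tag{6.3}$$

By Theorem 5.5 and $m(X)=\infty$, Birkhoff's theorem shows that the sum in (6.2) is $o(k)$ almost surely. This proves (6.1).

On $Y^\pm$ we have $\hat T^j1_{Y_j}=\mathrm{Jac}\,\Psi_\pm^j$. Corollary 4.3 thus verifies the remaining hypotheses of Theorem 6.1, with $W_N\sim2\sqrt{2cI_+I_-N}$. The sum in (6.2), divided by $\sqrt k$, converges in distribution to

$$\frac{\pi^{3/2}\omega}{\sqrt{cI_+I_-}}\,|Z|=\Lambda|Z|.$$

Together with (6.3), this proves (1.5). In particular, $f(x_k)\to0$ in probability. As $f(x_k)$ decreases for $k\ge2$, it also tends to zero almost surely. □

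The density in this theorem may be concentrated on first steps arbitrarily close to $\omega\alpha_1^*$.

**Corollary 6.3** *Under the assumptions of Theorem 6.2, let $k(\varepsilon)$ be the first index with $\|g_k\|\le\varepsilon$. Then*

$$\frac{k(\varepsilon)}{\log^2(1/\varepsilon)}\Longrightarrow\frac1{\Lambda^2Z^2}\qquad\text{as }\varepsilon\to0.$$

**Proof** If $\|g_k\|\le\varepsilon$, then $k(\varepsilon)\le k$. Conversely, if $2\le k(\varepsilon)\le k$, monotonicity of $f$ gives $\|g_k\|\le\sqrt\kappa\,\varepsilon$. Apply (1.5) with $k=\lfloor t\log^2(1/\varepsilon)\rfloor$ for each $t>0$. □

The limit is a one-sided stable law of index $1/2$, and its mean is infinite.

## 7. Arbitrarily slow convergence

Theorem 6.2 does not cover the standard start, whose initial states form a curve in $X$. Nor does it cover matrices with three or more distinct eigenvalues. We leave the typical rate in these cases open. The following result shows that no rate holds there for all starting points.

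**Theorem 7.1** *Let $\kappa>1$, and consider Algorithm 2.1 with $0<\omega<1$, $b_1=1$ and the standard start. For every positive sequence $\varepsilon_k\to0$, there is a starting point with $\|g_1\|=1$ for which no restart occurs and $\|g_k\|\ge\varepsilon_k$ for infinitely many $k$.*

**Proof** Work in a plane spanned by eigenvectors for $\mu_1$ and $\mu_2$, and parametrize the starting points by $s=\phi_1$. Say that $[s_0,s_1]$ has *index* $j$ if $\tau_1,\dots,\tau_{j-1}$ have no zero on it and $\tau_j$ vanishes only at $s_0$. Since $\tau_1=-\omega q(s)$, the interval $[0,\pi/4]$ has index one.

Take an interval of index $j$, and let $s\downarrow s_0$. By Lemma 2.2, $g_{j+1}$ tends to a vector $g_*\ne0$, while $d_{j+1}\to0$ and $|\tau_{j+1}|\to\infty$. For every fixed $k>j$, it follows that $g_k\to g_*$ and that $\tau_{j+1},\dots,\tau_k$ become large with a common sign.

Choose $k>j$ with $\varepsilon_k<\|g_*\|/2$. Then choose $s_2\in(s_0,s_1)$ so that $\|g_k\|\ge\varepsilon_k$ and $\tau_1,\dots,\tau_k\ne0$ on $(s_0,s_2)$.

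Some $\tau_i$ with $i>k$ vanishes in $(s_0,s_2)$. Otherwise every sign would be constant on this interval, and all signs after time $j$ would be equal, contrary to Lemma 4.1(ii). For the least such $i$, the function $\tau_i$ is analytic on $(s_0,s_2)$ and is not identically zero. Hence $(s_0,s_2)$ contains a closed interval of index $i$.

Repeating this construction gives nested closed intervals. Any point of their intersection has the required properties. □
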